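# ON ESTIMATING LINEAR FUNCTIONALS UNDER HEAVY-TAILED ERRORS AND THE MODULUS OF A SUBSAMPLED DESIGN

Claude

*Autonomous unpublished manuscript*

In regression with normal errors, the minimax error for a linear functional over a symmetric convex class has the order of a modulus of continuity, whatever the design. With Cauchy errors this can fail by a factor of order $n^{1/2}$. We show that the upper bound returns when the modulus is computed on a subsample. Suppose that the errors are independent, with a known common distribution having a moment of some positive order. Suppose also that the class is a linear space of any dimension, or is defined by polynomially many quadratic constraints. Then, for every design and every linear functional, some estimator errs with high probability by at most twice the median modulus of a random subdesign. The subdesign retains a fraction of order $(\log n)^{-9}$ of the points. For independent and identically distributed design points, heavy tails therefore cost at most a power of $\log n$ in sample size. No condition on leverages is needed, and the regression function need not be estimable at any point. A calibration sample can replace knowledge of the error distribution.

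*Key words and phrases.* Heavy tails, linear functional, minimax risk, modulus of continuity, robust regression, subsampling.

**1. Introduction.** When errors are normal, the estimation of a linear functional of a regression function has a complete minimax theory. When they have no variance, as the users of median methods wish to allow, optimality has been established for one class of functions at a time. See, for example, Chaudhuri (1991), Fan and Hall (1994) and Brown, Cai and Zhou (2008). This paper asks how much of the general theory survives.

We first recall the normal case. Consider the model

$$Y_i=g(x_i)+\varepsilon_i,\qquad i\in[n]=\{1,\dots,n\}, \tag{1.1}$$

where the design points $x_i$ lie in an arbitrary set and $g$ belongs to a convex class $\mathcal G=-\mathcal G$. The target is a linear functional $L(g)$. For a scale $a>0$ and a subset $S\subseteq[n]$, define the modulus

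$$\omega(S)=\sup\Big\{L(g):\ g\in\mathcal G,\ \sum_{i\in S}g(x_i)^2\le a^2\Big\}. \tag{1.2}$$

If the errors are $N(0,a^2)$, the minimax error lies within absolute constant factors of $\omega([n])$ [Ibragimov and Khas'minskii (1984), Donoho and Liu (1991), Donoho (1994)]. Nothing is assumed about the design. The upper bound is attained by a linear estimator, so it extends to errors with finite variance. It says nothing about Cauchy errors, for which an average is no more accurate than a single observation.

Fan and Hall (1994) extended the modulus lower bound to errors with finite Fisher information. For the class $\{g:|g(x)-g(0)|\le C|x|\}$ they matched it, up to a constant factor, by a weighted median. They expected similar behaviour for other classes, and observed that the class entered their risks only through its modulus. Can the modulus be attained in general when the errors have no variance?

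Taken literally, it cannot. Let the values $g(x_i)$ be unrestricted and let $L(g)$ be their average. Then $\omega([n])=an^{-1/2}$, but with Cauchy errors no estimator is consistent (Remark 2.1). In this example every observation is indispensable, so the modulus becomes infinite when one is removed. Our main result is that, for a wide range of classes, sensitivity to the removal of observations is the only obstruction.

Let $R(\eta)$ be the minimax error at confidence level $1-\eta$:

$$R(\eta)=\inf\Big\{\delta:\ \sup_{g\in\mathcal G}P_g\big(|\widehat L-L(g)|>\delta\big)\le\eta\ \text{ for some estimator }\widehat L\Big\}.$$

Randomised estimators are allowed. Let $\omega_q$ be the median of $\omega(S)$ when $S$ contains each index independently with probability $q$. Suppose that the errors are independent, with a known common distribution having a moment of some positive order. Let $\mathcal G$ be a linear space, or be defined by polynomially many quadratic constraints. We prove that

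$$R(n^{-1})\le 2\omega_q,\qquad q=c(\log n)^{-9}, \tag{1.3}$$

where $c>0$ depends neither on the design nor on $L$. If the errors have finite Fisher information, a multiple of $\omega([n])$ is a lower bound.

The result appears to be new even for linear models. Let the regressors be independent draws from any distribution, in any dimension. Suppose that, with probability at least $\frac12$, least squares from $N\ge2$ observations with $N(0,a^2)$ errors estimates a given coefficient with standard error at most $\delta$. Take $a$ to be a suitable constant. Then $CN(\log N)^9$ observations with standard Cauchy errors suffice to estimate that coefficient to within $2\delta$, with high probability. The constant $C$ does not depend on the regressors or on their number.

Earlier work relies on additional structure. Juditsky and Nemirovski (2009) extended Donoho's theorem to certain observation schemes, such as the Poisson, but these do not include heavy-tailed location families. Guigues, Juditsky and Nemirovski (2020) tested convex hypotheses under heavy tails, using tail bounds common to all projections of the error vector, and repeated observations. Local medians require groups of design points on which $g$ is nearly constant or nearly polynomial. Analyses of $M$-estimators with many parameters impose delocalisation conditions on the design [Lei, Bickel and El Karoui (2018), d'Orsi, Novikov and Steurer (2021)]. The recent results of Li and Neykov (2026) and Tajdini, Lee, Scarlett and Jamieson (2026) concern the error of the whole fit. In our setting there may be no consistent fit, and it may be impossible to tell which observations are outliers.

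Our estimator does not try to identify them. We first add artificial noise carrying random signs. After this, a hidden half of the observations have bounded symmetric errors, and the signs give unbiased but very noisy estimates of which half. Next, the Gaussian estimator, averaged over subsamples of the hidden half, is written as a polynomial in the hidden indicators. Substituting their noisy estimates would give a huge variance. However, a large partial derivative of the polynomial shows that one of the indices involved is an outlier. That derivative can then be removed without changing the value of the polynomial at the true indicators. We remove large derivatives one order at a time, from the highest order down, and only then substitute.

Several ingredients are borrowed. Signed inversion of an error law underlies deconvolution [Stefanski and Carroll (1990)]. Adding noise in order to remove its effect is the idea of Cook and Stefanski (1994), and sampling from a signed inverse is used by Temme, Bravyi and Gambetta (2017). The smoothing effect of subsampling is familiar from bagging [Bühlmann and Yu (2002)]. We have not seen the hidden-indicator construction or the removal of derivatives elsewhere.

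Section 2 states the bounds. Section 3 gives examples and lists what remains open. Section 4 contains the proofs.

**2. Bounds for minimax error.** In model (1.1), let the design be fixed and let the errors be independent. Except in Theorem 2.4, their distributions $F_i$ are known. They need not be equal, symmetric or continuous. The scale $a$ in (1.2) is any number satisfying

$$E\min(2,|\varepsilon_i|/a)\le\tfrac14,\qquad i\in[n]. \tag{2.1}$$

It suffices that $P(|\varepsilon_i|>a/8)\le\frac1{16}$, so (2.1) involves no moments. Medians are always the smallest ones, and may be infinite.

We begin with the lower bound. It is the usual two-point bound, a nonasymptotic and cruder relative of Theorem 2.4 of Fan and Hall (1994).

**THEOREM 2.1.** *If the errors have a common density with finite Fisher information $I$, and $\eta\le\frac13$, then*

$$R(\eta)\ge\min\{1,(4aI^{1/2})^{-1}\}\,\omega([n]).$$

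The upper bound requires a geometric condition on the class. Both $R(\eta)$ and $\omega(S)$ depend on $\mathcal G$ only through the set of vectors $(g(x_1),\dots,g(x_n),L(g))$. It is therefore enough to check the condition for any class that produces the same set.

**CONDITION 2.1.** There are a number $\beta\ge1$ and a seminorm $\|\cdot\|$ on the linear span of $\mathcal G$ such that $\{\|g\|\le\frac12\}\subseteq\mathcal G\subseteq\{\|g\|\le1\}$ and

$$\|g+h\|^2+\|g-h\|^2\le2\|g\|^2+2\beta\|h\|^2\qquad\text{for all }g,h. \tag{2.2}$$

Linear spaces satisfy this with $\beta=1$. A class defined by $m$ quadratic constraints satisfies it with $\beta=\max(1,\log_2m)$. See Section 3.

**THEOREM 2.2.** *Assume* (2.1) *and Condition* 2.1. *Let $0<\eta<1$, and let $t\ge1$ be such that either*

$$\sum_{i=1}^nP(|\varepsilon_i|>at)\le\eta/6\qquad\text{or}\qquad\sup_{g\in\mathcal G}\max_i|g(x_i)|\le at. \tag{2.3}$$

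*Put $r=\lceil\log_2(6nt/\eta)\rceil$ and $q=2^{-36}\beta^{-1}r^{-8}$. Then, for every design and every linear functional,*

$$R(\eta)\le2\omega_q. \tag{2.4}$$

If the errors have a common distribution with a moment of positive order, and $\eta=n^{-1}$, then $t$ may be taken to be a power of $n$. This gives (1.3).

Now let the design be a realisation of independent and identically distributed random variables, on which we condition. Assume that the moduli are measurable functions of the design. Write $\Omega(N)$ for the median of the modulus of a design with $N$ points. Up to constants, this is the median minimax error from $N$ observations with normal errors.

**THEOREM 2.3.** *Let the errors have a known common distribution $F$ satisfying* (2.1), *with $E|\varepsilon_1|^\alpha<\infty$ for some $\alpha>0$. Let $A>0$ and $n\ge2$. Suppose that Condition* 2.1 *holds, with the same $\beta$, for almost every design of size $n$. Then, outside a set of designs of probability at most $4n^{-2}$,*

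$$R(n^{-A})\le2\,\Omega\Big(\Big\lfloor\frac{cn}{\beta(\log n)^9}\Big\rfloor\Big), \tag{2.5}$$

*where $c>0$ depends only on $F$, $a$ and $A$.*

Suppose in addition that $F$ has finite Fisher information, that $\beta=n^{o(1)}$ and that $\Omega(N)=N^{-s+o(1)}$. Theorems 2.1 and 2.3 then show that the median of $R(\frac13)$ over designs is $n^{-s+o(1)}$. Thus the minimax exponent is the Gaussian one.

The error distribution need not be known if it can be sampled, for instance by measuring a known quantity.

**THEOREM 2.4.** *Assume the conditions of Theorem* 2.2, *except that the errors have an unknown common distribution $F$. Let $a$ and $t$ be known, and suppose that $32nr^2$ further independent draws from $F$ are observed. Then one estimator, not depending on $F$, satisfies $P_g(|\widehat L-L(g)|>2\omega_q)\le\eta$ for all $g\in\mathcal G$ and all such $F$.*

For classes of small uniform diameter, a much simpler argument dispenses with subsampling and with Condition 2.1.

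**THEOREM 2.5.** *Let the errors have known distributions satisfying* (2.1). *Let $\mathcal G$ be any symmetric convex class with $|g(x_i)|\le at$ for all $g\in\mathcal G$ and $i\in[n]$, and put $r=\lceil\log_2(2n)\rceil$. Then*

$$\inf_{\widehat L}\sup_{g\in\mathcal G}E_g|\widehat L-L(g)|\le3(t+r)\,\omega([n]).$$

**REMARK 2.1.** Subsampling cannot be omitted from Theorem 2.2. Take the example of Section 1, with standard Cauchy errors, and give $(g(x_i))$ the uniform prior on $[-N,N]^n$. As $N\to\infty$, the joint law of $(Y,\varepsilon)$ approaches a product law in total variation. Now $\widehat L-L(g)=(\widehat L-\bar Y)+\bar\varepsilon$, and $\bar\varepsilon$ is standard Cauchy. The prior probability of an error at most $1$ is therefore at most $\frac12+o(1)$. Hence $R(\eta)\ge1$ for $\eta<\frac12$, although $\omega([n])=an^{-1/2}$.

**REMARK 2.2.** If $|L|\le L_0$ on $\mathcal G$, truncating the estimator of Theorem 2.2 at $\pm L_0$ gives mean absolute deviation at most $2\omega_q+2L_0\eta$.

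**REMARK 2.3.** The confidence level enters $q$ only through logarithms when the errors have a moment of positive order. Polynomially many functionals, such as the values of a curve on a grid, can then be estimated simultaneously with $q$ of the same order.

**3. Discussions.** We describe some cases covered by the theorems, and then their limits.

*Linear models.* If $\mathcal G$ is a linear space, Condition 2.1 holds for the zero seminorm. The modulus $\omega(S)$ is the standard deviation of the least squares estimator computed from $S$, for errors of variance $a^2$. It is infinite if $L$ is not estimable from $S$.

For example, let each edge $uv$ of a graph yield a noisy measurement of $\mu_u-\mu_v$, and let $L$ be the difference between two given vertex effects. Then $\omega(S)^2/a^2$ is the effective resistance between those vertices in the subgraph with edge set $S$. On every graph, Theorem 2.2 bounds the error in terms of the resistance that remains after random deletion of edges.

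The theorem also covers models with far more parameters than observations. An instance is $g(z,k)=\theta z+\mu_k$ with $L(g)=\theta$, where most strata $k$ are observed at most once.

*Other classes.* Suppose that $\mathcal G=\{g:\max_{j\le m}|A_jg|\le1\}$, where the $A_j$ are linear maps into Hilbert spaces. This is what we mean by $m$ quadratic constraints; compare the ellitopes of Juditsky and Nemirovski (2018). Put

$$s=\max(2,\log_2m),\qquad\|g\|=\tfrac12\Big(\sum_j|A_jg|^s\Big)^{1/s}.$$

The inclusions in Condition 2.1 hold because $m^{1/s}\le2$. Inequality (2.2) holds in $L_s$ with $\beta=s-1$ [Ball, Carlen and Lieb (1994)]. It applies here because Gaussian variables embed an $\ell_s$-sum of Hilbert spaces isometrically in $L_s$.

Balls in reproducing kernel Hilbert spaces have $m=1$. When $L$ depends on finitely many values of $g$, the functions may first be restricted to those points and the design. The class of Fan and Hall then has $m=n$, and so do the approximately linear models of Sacks and Ylvisaker (1978). The Lipschitz class on any metric space has $m\le(n+1)^2$ when $L$ is a point value, since Lipschitz functions extend from subsets. Adding an unrestricted linear component to any of these classes leaves $m$ unchanged.

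*Open questions.* We have not treated all convex classes. Large $\ell_1$-balls, for instance, need a large $\beta$ in Theorem 2.2 and a large $t$ in Theorem 2.5. We have not tried to minimise the powers of $\log n$, and for the class of Fan and Hall their own result is sharper. Our estimator involves sums over subsets of the design and is not meant for computation. It would be interesting to know whether, in linear models with symmetric errors having a density continuous and positive at zero, weighted least absolute deviations attain a bound like (2.4).

**4. Proofs.** We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set. The total mass of the absolute value of a signed measure is $\|\cdot\|_1$. For $p\ge2$, $\|\cdot\|_p$ is the $L_p$-norm of a random variable.

PROOF OF THEOREM 2.1. Let $g$ be feasible for $\omega([n])$, and put $\kappa=\min\{1,(4aI^{1/2})^{-1}\}$. The error density $f$ satisfies

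$$\int\{f^{1/2}(y-v)-f^{1/2}(y)\}^2\,dy\le Iv^2/4.$$

Hence the squared Hellinger distance between the laws of the data under $\kappa g$ and $-\kappa g$ is at most $I\kappa^2a^2\le\frac1{16}$. Their total variation distance is then at most $\frac14$. An estimator with error less than $\kappa L(g)$, with probability at least $\frac23$ under both laws, would make that distance at least $\frac13$. So $R(\eta)\ge\kappa L(g)$. □

In the remaining proofs we rescale so that $a=1$.

PROOF OF THEOREM 2.2. We need three lemmas. Let $\gamma$ be the uniform distribution on $[-1,1]$. Let $P_0$ be the law of $r$ independent signs with mean $0$, and $P_1$ the law of $r$ independent signs with mean $1/(2r)$. Since $\{1+1/(2r)\}^r<2$, we have $P_1\le2P_0$.

**LEMMA 4.1.** *One can generate independent pairs $(U_i,\sigma_i)\in\mathbb R\times\{-1,1\}^r$, independent of the data, such that $e_i=\varepsilon_i+U_i$ has the following properties.*

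(i) *For some probability measure $Q_i$, the law of $(e_i,\sigma_i)$ is within total variation distance $2^{-r}$ of*

$$\tfrac12\,\gamma^{*r}\otimes P_1+\tfrac12\,Q_i\otimes P_0. \tag{4.1}$$

(ii) $P\{|e_i|>(r+1)(t+1)\}\le3P(|\varepsilon_i|>t)$.

PROOF. Drop the index $i$. Put $\Delta=\gamma-\gamma*F$. This signed measure has integral zero, and $\|\Delta\|_1\le E\min(2,|\varepsilon|)\le\frac12$. Define the signed density

$$\phi=\sum_{j=0}^{r-1}\gamma^{*(r-j)}*\Delta^{*j}.$$

Since $\gamma*F=\gamma-\Delta$, the sum for $\phi*F$ telescopes. Thus

$$\int\phi=1,\qquad\|\phi\|_1\le2,\qquad\phi*F=\gamma^{*r}-\Delta^{*r}. \tag{4.2}$$

With probability $\|\phi\|_1/2$, draw $U$ from $|\phi|/\|\phi\|_1$ and set $\tau=\operatorname{sgn}\phi(U)$. Otherwise set $U=\tau=0$. Then $E\{\tau h(U)\}=\frac12\int h\phi$ for bounded $h$. Given $(U,\tau)$, draw $\sigma$ from $\tau P_1+(1-\tau)P_0$. This is a probability measure even when $\tau=-1$, because $P_1\le2P_0$.

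The law of $(e,\sigma)$ is

$$\tfrac12(\phi*F)\otimes P_1+\tfrac12Q\otimes P_0,\qquad Q(\cdot)=2E\big[(1-\tau)\mathbf 1\{e\in\cdot\}\big].$$

The measure $Q$ is nonnegative, and has mass $1$ because $E\tau=\frac12$. The total variation distance from (4.1) is $\frac14\|\phi*F-\gamma^{*r}\|_1$, so (i) follows from (4.2).

Let $\pi_t=P(|\varepsilon|>t)$. Since $|\Delta|\le\gamma+\gamma*F$, the mass of $|\Delta|$ outside $[-t-1,t+1]$ is at most $\pi_t$. The mass of $|\phi|$ outside $[-r(t+1),r(t+1)]$ is therefore at most $\sum_{j\ge1}j2^{1-j}\pi_t=4\pi_t$. Hence $P\{|U|>r(t+1)\}\le2\pi_t$, which gives (ii). □

For a linear functional $b$, put $B(b)=\sup_{g\in\mathcal G}|b(g)|$. For $w\in\mathbb R^n$, put $b_w(g)=L(g)-\sum_iw_ig(x_i)$. The next lemma is the familiar duality behind linear minimax estimation.

**LEMMA 4.2.** *If $\omega(S)<\infty$, there is a vector $w(S)$, supported on $S$, with $B(b_{w(S)})+|w(S)|\le\omega(S)$.*

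PROOF. Let $N$ be the gauge of $\mathcal G$ on its linear span. Give pairs $(g,z)$, with $z\in\mathbb R^S$, the seminorm $\max\{N(g),|z|\}$. On the subspace where $z=(g(x_i))_{i\in S}$, the functional $(g,z)\mapsto L(g)$ has norm at most $\omega(S)$. By the Hahn–Banach theorem it extends, with the same bound, to a functional $b(g)+\langle w,z\rangle$. Then $b=b_w$ and $B(b)+|w|\le\omega(S)$. □

For a vector $y$ and $K\subseteq[n]$, write $y_K=\prod_{i\in K}y_i$. The third lemma is the only place where Condition 2.1 is used. Its proof is a standard tensorisation.

**LEMMA 4.3.** *On a finite probability space, let $\psi_1,\dots,\psi_n$ be independent with mean $0$ and variance $1$. Let $b$ be a random linear functional with $B(b)\le\omega$, and put $\widehat b_K=E(b\psi_K)$. Then*

$$\sum_K\beta^{-|K|}B(\widehat b_K)^2\le4\omega^2.$$

PROOF. By (2.2), the continuous function $y\mapsto\|g+yh\|^2-\beta y^2\|h\|^2$ is midpoint concave, hence concave. Jensen's inequality gives $E\|g+\psi_ih\|^2\le\|g\|^2+\beta\|h\|^2$. By induction on $n$,

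$$E\Big\|\sum_K\psi_Kh_K\Big\|^2\le\sum_K\beta^{|K|}\|h_K\|^2.$$

Condition 2.1 also gives $|b(h)|\le2\omega\|h\|$. Thus, for $g_K\in\mathcal G$ and real $c_K$,

$$\sum_Kc_K\widehat b_K(g_K)=E\,b\Big(\sum_Kc_K\psi_Kg_K\Big)\le2\omega\Big(\sum_K\beta^{|K|}c_K^2\Big)^{1/2}.$$

Take $c_K=\beta^{-|K|}\widehat b_K(g_K)$ and then take suprema over the $g_K$. □

We also use the hypercontractive inequality [Bonami (1970); O'Donnell (2014), Chapter 9]. If $\chi_1,\dots,\chi_n$ are independent symmetric signs and $p\ge2$, then

$$\Big\|\,\Big|\sum_Kc_K\chi_K\Big|\,\Big\|_p^2\le\sum_Kp^{|K|}|c_K|^2. \tag{4.3}$$

The inequality for real $c_K$ implies that for vector $c_K$, by the triangle inequality in $L_{p/2}$.

We may assume that $\omega=\omega_q$ is finite. Set

$$p=r^2,\qquad M=4^r,\qquad\nu=2^{13}r^3,\qquad v=64r^4,\qquad D=36v.$$

*Step 1: subsampled weights.* Let $S_1,\dots,S_\nu$ be independent random subsets of $[n]$, each containing every index independently with probability $q$. They serve only to define certain nonrandom coefficients. Call $S_j$ good if $\omega(S_j)\le\omega$; this has probability at least $\frac12$. Let $\zeta$ be the indicator that fewer than $\nu/4$ of the sets are good. By Hoeffding's inequality, $E\zeta\le e^{-\nu/8}$.

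If $\zeta=0$, let $u$ be the average of $w(S_j)$ over the good sets. If $\zeta=1$, let $u=0$. Put

$$w^0=w([n]),\qquad w=u+\zeta w^0,\qquad b=b_w.$$

Since $\omega([n])\le\omega$, we have $|w^0|\le\omega$, and $B(b)\le\omega$ always.

Let $z_j=w(S_j)$ if $S_j$ is good, and $z_j=0$ otherwise. Each coordinate of $z_1$ is nonzero with probability at most $q$. By the Cauchy–Schwarz inequality, $|Ez_1|^2\le qE|z_1|^2\le q\omega^2$. As $\nu q\le\frac12$,

$$E|u|^2\le16\nu^{-2}E\Big|\sum_jz_j\Big|^2\le16\nu^{-2}(\nu+\nu^2q)\omega^2\le32\omega^2/\nu. \tag{4.4}$$

The union $S=\bigcup_jS_j$ contains each index independently, with a probability $\pi\le\nu q$. Put $\rho=\{\pi/(1-\pi)\}^{1/2}$. Let $\psi_i=1/\rho$ if $i\in S$, and $\psi_i=-\rho$ otherwise. These variables are independent with mean $0$ and variance $1$. For $V=w,u,\zeta$ or $b$, write $\widehat V_K=E(V\psi_K)$.

Consider the vector-valued polynomial

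$$\bar u(y)=\sum_K\rho^{|K|}\widehat u_Ky_K=E\Big\{u\prod_{i=1}^n(1+\rho\psi_iy_i)\Big\},\qquad y\in\mathbb R^n.$$

The coordinate $u_l$ vanishes unless $l\in S$, in which case $\rho\psi_l=1$. Therefore

$$\text{the }l\text{th coordinate of }\bar u(y)\text{ is divisible by }1+y_l. \tag{4.5}$$

*Step 2: thresholds.* Define

$$A_K=\rho^{2|K|}\Big[B(\widehat b_K)^2\mathbf 1\{K\ne\varnothing\}+M^2\omega^2\widehat\zeta_K^2+M^2|\widehat u_K|^2\mathbf 1\{|K|\ge r\}+r^3|\widehat u_K|^2\Big]$$

and

$$H_J(s)=\sum_{K\supseteq J}s^{|K\setminus J|}A_K,\qquad s\ge0.$$

Each $H_J$ is nonnegative, nondecreasing and convex. The binomial theorem gives

$$\sum_{K\supseteq J}v^{|K\setminus J|}H_K(s)=H_J(s+v). \tag{4.6}$$

For $|J|<r$, put

$$\lambda_J=4H_J\big((r-|J|)D\big)^{1/2}.$$

These numbers depend neither on $g$ nor on the data.

Let $\vartheta=rD\rho^2$. Since $\rho^2\le2\nu q$, the choice of $q$ gives $\vartheta\le2^{-10}/\beta$. By Lemma 4.3, Bessel's inequality and (4.4),

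$$\frac{H_\varnothing(rD)}{\omega^2}\le4\vartheta\beta+M^2e^{-\nu/8}+\frac{32(M^2\vartheta^r+r^3)}{\nu}\le\frac1{256}+\frac1{256}+\frac1{128}=\frac1{64}$$

when $\omega>0$, while all the $A_K$ vanish when $\omega=0$. In either case,

$$\lambda_\varnothing\le\omega/2. \tag{4.7}$$

*Step 3: the estimator.* Generate $(U_i,\sigma_i)$ as in Lemma 4.1, and put $Z_i=Y_i+U_i$. If it is the second condition in (2.3) that is assumed, clip $Z_i$ to the interval $[-t-r,t+r]$. Number the coordinates of $\sigma_i$ from $0$ to $r-1$, and define vectors $T^{(k)}$ by

$$T_i^{(k)}=4r\sigma_{ik}-1.$$

Write $\partial_J=\prod_{j\in J}\partial/\partial y_j$. Start with the polynomial

$$\Lambda_r(y)=\sum_{|K|<r}\rho^{|K|}\langle\widehat w_K,Z\rangle\,y_K.$$

For $k=r-1,\dots,1$, compute $d_J=\partial_J\Lambda_{k+1}(T^{(k)})$ for all $J$ of size $k$, and set

$$\Lambda_k(y)=\Lambda_{k+1}(y)-\sum_{|J|=k}d_J\,\mathbf 1\{|d_J|>2\lambda_J\}\prod_{j\in J}(1+y_j). \tag{4.8}$$

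Every $\Lambda_k$ has degree less than $r$ and is affine in each variable. The estimator is

$$\widehat L=d_\varnothing=\Lambda_1(T^{(0)}).$$

*Step 4: hidden indicators.* Fix $g\in\mathcal G$ and put $\tilde e_i=Z_i-g(x_i)$. This is a function of $e_i$, and it equals $e_i$ whenever $|e_i|\le r$. Note that $n^{1/2}(r+1)(t+1)\le M$. Under the first condition in (2.3), Lemma 4.1(ii) gives

$$P(|\tilde e|>M)\le\eta/2. \tag{4.9}$$

Under the second, $|\tilde e_i|\le2t+r\le(r+1)(t+1)$, and the probability in (4.9) is zero.

We now replace the law of each $(e_i,\sigma_i)$ by (4.1). This changes any probability by at most $n2^{-r}$. Let $\chi_i=1$ if the first component of the mixture is chosen, and $\chi_i=-1$ otherwise. The $\chi_i$ are independent symmetric signs, and two further properties hold.

First, we may take $\tilde e_i=\xi_i$ whenever $\chi_i=1$, where $\xi_1,\dots,\xi_n$ are independent with law $\gamma^{*r}$ and are independent of $\chi$. Second, given $(\chi,e)$, all the variables $T_i^{(k)}$ are independent, and $T_i^{(k)}$ has mean $\chi_i$.

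We shall show that, under this law,

$$P\big(|\widehat L-L(g)|>2\omega,\ |\tilde e|\le M\big)\le2^{1-r}. \tag{4.10}$$

Since $n2^{-r}+2^{1-r}\le\eta/2$, the theorem follows from (4.9) and (4.10).

*Step 5: derivatives in clean directions are small.* Call a set $J$ clean if $\chi_j=1$ for all $j\in J$. The empty set is clean. Put $\theta=L(g)-\widehat b_\varnothing(g)$, so that $|\theta-L(g)|\le\omega$. From $\sum_iw_ig(x_i)=L(g)-b(g)$ we obtain

$$\Lambda_r(y)-\theta=-G_1(y)+G_2(y)\langle w^0,\tilde e\rangle-\langle G_3(y),\tilde e\rangle+\langle\bar u(y),\tilde e\rangle,$$

where

$$G_1(y)=\sum_{0<|K|<r}\rho^{|K|}\widehat b_K(g)y_K,\qquad G_2(y)=\sum_{|K|<r}\rho^{|K|}\widehat\zeta_Ky_K,\qquad G_3(y)=\sum_{|K|\ge r}\rho^{|K|}\widehat u_Ky_K.$$

If $J$ is clean and $\chi_l=-1$, then $l\notin J$. By (4.5), the $l$th coordinate of $\partial_J\bar u(\chi)$ then vanishes. Hence $\langle\partial_J\bar u(\chi),\tilde e\rangle=\langle\partial_J\bar u(\chi),\xi\rangle$. When $|\tilde e|\le M$ and $J$ is clean, it follows that $|\partial_J(\Lambda_r-\theta)(\chi)|$ is at most

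$$V_J=|\partial_JG_1(\chi)|+M\omega|\partial_JG_2(\chi)|+M|\partial_JG_3(\chi)|+|\langle\partial_J\bar u(\chi),\xi\rangle|.$$

Each $\xi_l$ is a sum of $r$ independent symmetric variables bounded by $1$. Conditioning on their absolute values and using (4.3), we get $\|\langle c,\xi\rangle\|_p^2\le pr|c|^2=r^3|c|^2$ for fixed $c$. Apply this conditionally on $\chi$ to the last term of $V_J$, and then apply (4.3) to all four terms. By the definition of $A_K$ and the Cauchy–Schwarz inequality,

$$\|V_J\|_p\le2H_J(p)^{1/2}\le\lambda_J/2,\qquad|J|<r.$$

Markov's inequality gives $P(V_J>\lambda_J)\le2^{-p}$. There are at most $(n+1)^{r-1}\le2^{p-r}$ sets of size less than $r$. Thus, outside an event of probability at most $2^{-r}$, the inequality $|\tilde e|\le M$ implies

$$|\partial_J(\Lambda_r-\theta)(\chi)|\le\lambda_J\qquad\text{for all clean }J\text{ with }|J|<r. \tag{4.11}$$

*Step 6: removal of the large derivatives.* For $1\le k\le r$, consider the two statements

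$$\partial_J\Lambda_k(\chi)=\partial_J\Lambda_r(\chi)\qquad\text{for all clean }J, \tag{4.12}$$

$$|\partial_J\Lambda_k(\chi)|\le3\lambda_J\qquad\text{for all }J\text{ with }k\le|J|<r. \tag{4.13}$$

Both hold trivially for $k=r$. Let $0\le k<r$, and suppose that they hold for $k+1$. Condition on $\chi$, $e$ and the $T^{(j)}$ with $j>k$. This fixes $\Lambda_{k+1}$, and leaves the coordinates of $T=T^{(k)}$ independent with means $\chi_i$. For $|J|=k$, Taylor's formula is exact:

$$d_J-\partial_J\Lambda_{k+1}(\chi)=\sum_{K\supsetneq J,\ |K|<r}\partial_K\Lambda_{k+1}(\chi)\,(T-\chi)_{K\setminus J}.$$

By Jensen's inequality, the conditional $L_p$-norm of the right side does not decrease if $T-\chi$ is replaced by $T-T'$, where $T'$ is a conditionally independent copy of $T$. The coordinates of $T-T'$ are independent, symmetric and bounded by $8r$. Condition on their absolute values and apply (4.3), noting that $(8r)^2p=v$. With $s=(r-k-1)D$, the squared norm is at most

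$$\begin{aligned}
\sum_{K\supsetneq J,\ |K|<r}v^{|K\setminus J|}\,9\lambda_K^2
&\le144\sum_{K\supsetneq J}v^{|K\setminus J|}H_K(s)\\
&=144\{H_J(s+v)-H_J(s)\}\\
&\le144\,(v/D)\,H_J(s+D)=(\lambda_J/2)^2.
\end{aligned}$$

Here we used, in turn, (4.13) for $k+1$, the monotonicity of $H_K$, identity (4.6) and the convexity of $H_J$. Therefore, with conditional probability at least $1-2^{-p}$,

$$|d_J-\partial_J\Lambda_{k+1}(\chi)|\le\lambda_J. \tag{4.14}$$

Now let $k\ge1$. Suppose that (4.11) holds, and that (4.14) holds for every $J$ of size $k$. We verify (4.12) and (4.13) for $k$.

If $J$ is clean and of size $k$, then $|d_J|\le2\lambda_J$ by (4.11), (4.12) for $k+1$ and (4.14). So every product subtracted in (4.8) contains a factor $1+y_j$ with $\chi_j=-1$. Differentiation along a clean set leaves that factor in place, and the factor vanishes at $y=\chi$. This proves (4.12) for $k$.

The subtraction in (4.8) does not affect derivatives of order greater than $k$. For $|J|=k$,

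$$\partial_J\Lambda_k(\chi)=\partial_J\Lambda_{k+1}(\chi)-d_J\mathbf 1\{|d_J|>2\lambda_J\}.$$

By (4.14), this has absolute value at most $\lambda_J$ if the indicator is $1$, and at most $3\lambda_J$ otherwise. This proves (4.13) for $k$.

Summed over all stages and all $J$, the probability that (4.14) fails at a stage where the induction hypothesis holds is at most $2^{p-r}2^{-p}=2^{-r}$. If it never fails and (4.11) holds, the induction reaches $k=0$, and then

$$|\widehat L-\Lambda_1(\chi)|\le\lambda_\varnothing,\qquad\Lambda_1(\chi)=\Lambda_r(\chi),\qquad|\Lambda_r(\chi)-\theta|\le\lambda_\varnothing.$$

By (4.7), $|\widehat L-L(g)|\le\omega+2\lambda_\varnothing\le2\omega$. This proves (4.10), and with it the theorem. □

PROOF OF THEOREM 2.3. Apply Theorem 2.2 with $\eta=n^{-A}$ and

$$t=\max\{1,(6n^{1+A}E|\varepsilon_1|^\alpha)^{1/\alpha}\}.$$

Then $r\le C\log n$, where $C$ depends only on $F$, $a$ and $A$. Let $k=\lceil8\log n\rceil$, and let $N$ be the argument of $\Omega$ in (2.5). For small enough $c$ we have $N\le qn/(2k)$. It suffices to show that $\omega_q\le\Omega(N)$ outside a set of designs of probability at most $4n^{-2}$. If $N=0$ this is immediate, since $\omega(S)\le\omega(\varnothing)$.

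Let $N\ge1$, so that $qn\ge2k$. By Chernoff's bound, the random set $S$ has fewer than $kN$ elements with probability at most $e^{-qn/8}\le e^{-k/4}$. Otherwise it contains $k$ disjoint sets of size $N$. Their moduli are independent, and each is at most $\Omega(N)$ with probability at least $\frac12$. Averaging over both $S$ and the design,

$$P\{\omega(S)>\Omega(N)\}\le e^{-k/4}+2^{-k}\le2n^{-2}.$$

By Markov's inequality, the conditional probability given the design exceeds $\frac12$ on a set of designs of probability at most $4n^{-2}$. □

PROOF OF THEOREM 2.4. The error distributions were used only in Lemma 4.1, so we prove that lemma again. For each $i$, take $r-1$ separate groups of $32(r+1)$ calibration draws, with empirical distributions $\widehat F_1,\dots,\widehat F_{r-1}$. Put $\widehat\Delta_j=\gamma-\gamma*\widehat F_j$ if this has norm at most $\frac12$, and $\widehat\Delta_j=0$ otherwise. By (2.1) and Hoeffding's inequality, the second case has probability at most $e^{-r-1}$. Thus $\Delta'=E\widehat\Delta_j$ satisfies $\|\Delta'\|_1\le\frac12$ and $\|\Delta'-\Delta\|_1\le2e^{-r-1}$.

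Generate $(U,\tau,\sigma)$ as before, with $\phi$ replaced by

$$\widehat\phi=\sum_{j=0}^{r-1}\gamma^{*(r-j)}*\widehat\Delta_1*\cdots*\widehat\Delta_j.$$

This has integral $1$ and norm at most $2$. The unconditional law of $(e,\sigma)$ has the same form as before, with $\phi'=E\widehat\phi$ in place of $\phi$. By independence, $\phi'=\sum_j\gamma^{*(r-j)}*\Delta'^{*j}$. Hence

$$\|\phi'-\phi\|_1\le4\|\Delta'-\Delta\|_1\le3\cdot2^{-r},\qquad\tfrac14\|\phi'*F-\gamma^{*r}\|_1\le2^{-r},$$

which gives (i). The measure $E|\widehat\Delta_j|$ has mass at most $\frac12$ and is dominated by $\gamma+\gamma*F$, so the proof of (ii) is unchanged. Different indices $i$ use different calibration draws, and the resulting pairs are independent. □

PROOF OF THEOREM 2.5. Let $\phi_i$ be as in (4.2), with the present value of $r$. Let $h$ clip its argument to $[-t-r,t+r]$, and put

$$\widetilde Y_i=\int h(Y_i+z)\phi_i(z)\,dz.$$

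These variables are independent and bounded by $2(t+r)$. The law $\gamma^{*r}$ is symmetric and supported on $[-r,r]$. So (4.2) gives $|E\widetilde Y_i-g(x_i)|\le(t+r)2^{-r}$. We may assume that $\omega([n])<\infty$. With $w=w([n])$ from Lemma 4.2,

$$E_g|\langle w,\widetilde Y\rangle-L(g)|\le B(b_w)+2(t+r)|w|+(t+r)2^{-r}n^{1/2}|w|\le3(t+r)\,\omega([n]).\qquad\square$$
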